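# Worst-Case Test Error of Quadratic Surface Support Vector Machines with L1 Norm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case test error of kernel-free quadratic surface support vector machines on separable data, up to one logarithmic factor, for all values of the two penalty parameters. Without the $\ell_1$ term, the error with $m$ samples and $n$ features has exact order $B\sqrt{n/m}$ over a wide range, even on data that a hyperplane separates with margin $1/B$. The linear SVM has error $O(B^2/m)$ on such data, and no tuning of the slack penalty closes the gap. The $\ell_1$ term does. With both penalties equal to $m$, the error bound is free of $n$, nearly linear in the $\ell_1$ norm of the true Hessian, and minimax optimal in high dimension up to the logarithm. A much larger $\ell_1$ penalty makes the error grow again.

***Keywords.*** binary classification, quadratic surface support vector machines, L1 norm regularization, generalization error, leave-one-out bounds

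## 1 Introduction

A classifier is judged by its performance on data it has not seen. For the support vector machine (SVM) [4], this performance is well understood. If data in the unit ball are separated by a hyperplane with margin $1/B$, then the expected error after $m$ samples is $O(B^2/m)$ in every dimension [15]. See [7] for a recent sharp treatment.

To handle nonlinear data without choosing a kernel, Dagher [5] introduced the quadratic surface SVM (QSSVM). It replaces the squared norm of the normal vector by the sum of the squared gradients of a quadratic function at the training points. Luo et al. [10] added slack variables with a penalty $\mu$. Mousavi, Gao, Han and Lim [11] added the $\ell_1$ norm of the Hessian with a penalty $\lambda$. They studied existence, uniqueness and reduction to the linear SVM, and their experiments suggest that the new term helps when there are many features. Later variants use a cardinality constraint [12] or the 0–1 loss [9].

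We know of no bound on the test error that is specific to these models, and general results say little about them. Counting parameters gives roughly $n^2/m$ for any quadratic surface that separates the sample. The usual $\ell_1$ margin bounds [14, 17] are quadratic in the norm and contain $\log n$. The bounds of Latorre et al. [8] concern a nuclear norm constraint. Moreover, the gradient term depends on the sample, so deleting a point that is not a support vector can change the solution.

We therefore ask: *what is the test error of the surface that these models return, and what does the $\ell_1$ term do to it?*

Suppose that the data are separated with functional margin one by a quadratic function whose gradient on the data is at most $B$ and whose Hessian has $\ell_1$ norm at most $A$. Put $V=mB^2+\lambda A$. Our answer is that the worst-case error is, up to one logarithm and capped at one,

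$$
\frac1m\left(\frac V\mu+\min\Big\{n,\frac Vm\Big\}+\min\Big\{\frac V\lambda,\ \sqrt{nV},\ n^2\Big\}\right).
$$

The square root has a simple origin. A gradient penalty weighted by the data is weak where data are scarce (compare [1]). Fitting $k$ rare points one at a time by bending the surface costs about $k^2/n+\lambda k$. Tilting the whole surface in the correct direction costs $mB^2$. The model memorizes the rare points whenever the first cost is smaller.

Our contributions are the following.

1. We prove the upper and lower bounds behind this formula. They cover the hard and soft margin models, with and without the $\ell_1$ term, under every rule for breaking ties.
2. For $\lambda=0$ and $nB^2\le m\le n^3/B^2$, the best attainable error has exact order $B\sqrt{n/m}$. Thus the QSSVM has a square-root rate on noiseless, linearly separable data.
3. The choice $\lambda=\mu=m$ needs no knowledge of $A$ or $B$ and gives error $(A+B^2)/m$ up to the logarithm, in every dimension. We also characterize the penalties for which the error tends to zero uniformly in the dimension.

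Section 2 collects preliminaries and Section 3 describes the data and the models. Section 4 proves the bounds, and Section 5 applies them to the choice of the penalties.

## 2 Notations and Preliminaries

### 2.1 Quadratic Functions and Leverage Scores

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line. A quadratic function on $\mathbb R^n$ is
$$f(x)=\tfrac12x^TWx+b^Tx+c,$$
where the Hessian $W=W_f$ is symmetric. As in [11], $\|W\|_1=\sum_{j\le l}|W_{jl}|$. Since $\nabla f$ is affine,
$$
f(x')-f(x)=\tfrac12\big(\nabla f(x)+\nabla f(x')\big)^T(x'-x). \tag{1}
$$

For a finite list of points $x^{(i)}$, let
$$G(f)=\sum_i\|\nabla f(x^{(i)})\|^2 .$$
This is a positive semidefinite quadratic form in $f$. Let $H$ be the orthogonal projector onto the space of vectors $(u(x^{(i)}))_i$ with $u$ affine. Its diagonal entries $h_i$ are the leverage scores. A vector $v=Hv$ satisfies $v_i^2\le h_i\|v\|^2$. Applying this to each partial derivative gives
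$$
\|\nabla f(x^{(i)})\|^2\le h_i\,G(f),\qquad \sum_ih_i\le n+1. \tag{2}
$$

### 2.2 Counting and Some Standard Results

For the sample size $m$, put $\Psi(\kappa)=\kappa\log(e+m/\kappa)$. This function is increasing, and $\Psi(a\kappa)\le a\Psi(\kappa)$ for $a\ge1$.

**Lemma 2.1** ([13, 16]). *Let $v\in\mathbb R^{2m}$, let $d\ge1$, and let $\mathcal L\subseteq\mathbb R^{2m}$ be a subspace of dimension at most $d$. As $u$ ranges over $\mathcal L$, there are at most $\sum_{j\le d}\binom{2m}{j}\le e^{C\Psi(d)}$ different sets $\{i:v_i+u_i\le0\}$.*

**Lemma 2.2** (cf. [6]). *Suppose that a class of distributions contains every distribution on $d\ge2$ fixed points, with every deterministic labeling of them. Then every learner has worst-case expected error at least $c_0\min\{1,d/m\}$ on the class.*

*Proof.* We may assume $d\le m+1$. Give mass $1/(2m)$ to each of $d-1$ points and the rest to the last point, and choose the labels at random. Each light point is missing from the sample with probability at least $1/2$. It is then misclassified with probability at least $1/2$. ∎

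**Lemma 2.3.** *Let $\phi^{(1)},\dots,\phi^{(2m)}$ be vectors of norm at most one, and let $\kappa\ge1$. Each of the sets*
$$
\text{(a) }\ \{(w^T\phi^{(i)})_i:\|w\|^2\le\kappa\},\qquad \text{(b) }\ \{(w^T\phi^{(i)})_i:\|w\|_1\le\kappa\}
$$
*has a $\frac1{10}$-net in the maximum norm with at most $e^{C\Psi(\kappa)}$ elements.*

Part (a) is essentially Zhang's bound [17]. Part (b) combines it with Maurey's random rounding, in the spirit of the entropy estimates of Carl [3]. A proof of both parts is in Appendix A.

## 3 Quadratic Surface Support Vector Machines

### 3.1 Training Data Set

The training set consists of $m$ independent examples $(x^{(i)},y^{(i)})$ from a distribution $P$, with $\|x\|\le1$ and $y\in\{-1,1\}$. The test error of $f$ is $\operatorname{err}(f)=P(yf(x)\le0)$.

**Definition 3.1.** The class $\mathcal P(n,A,B)$ consists of the distributions for which some quadratic function $f^*$ on $\mathbb R^n$ satisfies $\|W_{f^*}\|_1\le A$ and, almost surely,
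$$yf^*(x)\ge1,\qquad \|\nabla f^*(x)\|\le B .$$

The case $A=0$ is linear separability with margin $1/B$. Corollary 5.4 relates $A$ and $B$ to the sparsity and Euclidean margin of a separating surface.

### 3.2 The Models

For $\lambda\in[0,\infty)$ and $\mu\in(0,\infty]$, consider
$$
\min_f\ J(f)=G(f)+\lambda\|W_f\|_1+\mu\sum_i\big(1-y^{(i)}f(x^{(i)})\big)_+ . \tag{L1-SQSSVM}
$$
With the convention $\infty\cdot0=0$, the value $\mu=\infty$ gives the hard margin model L1-QSSVM of [11]. The value $\lambda=0$ gives the models SQSSVM and QSSVM. Data in a ball of radius $R$ reduce to the unit ball by a change of variables that leaves $\lambda$ unchanged and multiplies $\mu$ by $R^2$.

The problem is equivalent to a convex quadratic program that is bounded below, so it has a minimizer whenever it is feasible. Let $\hat f$ be any minimizer, selected as a measurable function of the training set, and define
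$$
\mathcal R=\sup_{P\in\mathcal P(n,A,B)}\mathbb E\operatorname{err}(\hat f).
$$
Comparing $\hat f$ with $f^*$ gives, almost surely,
$$
J(\hat f)\le V:=mB^2+\lambda A. \tag{3}
$$
Let $N_-$ be the number of negative training examples. Comparing $\hat f$ with the constant function $1$ gives
$$
J(\hat f)\le2\mu N_-\quad(\mu<\infty),\qquad \sum_i\big(1-y^{(i)}\hat f(x^{(i)})\big)_+\le2N_- . \tag{4}
$$
The second inequality also holds for $\mu=\infty$, where its left side is zero.

## 4 Test Error of $\ell_1$ Norm Regularized QSSVMs

With $V/0=\infty$ and $V/\infty=0$, define
$$
K=\frac V\mu+\min\Big\{n,\frac Vm\Big\}+\min\Big\{\frac V\lambda,\sqrt{nV},n^2\Big\},\qquad \varepsilon=\min\Big\{1,\frac Km\Big\}.
$$
The lower bounds use the following assumption.

> **(A1)** $n\ge3$, $B\ge8$, and either $A=0$ or $16\le A\le nB^2$.

**Theorem 4.1 (Worst-Case Error).** *Let $m\ge1$, $\lambda\in[0,\infty)$ and $\mu\in(0,\infty]$.*

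*(i) For all $n\ge1$, $A\ge0$ and $B\ge1$, we have $\mathcal R\le C\varepsilon\log(e/\varepsilon)$. If $\sqrt{nV}\le\min\{V/\lambda,n^2\}$, then $\mathcal R\le C\varepsilon$.*

*(ii) Under (A1), we have $\mathcal R\ge c_0\varepsilon$.*

We prove two upper bounds and three lower bounds, and combine them in Subsection 4.4.

### 4.1 A Leave-One-Out Bound

The first bound follows the leave-one-out and stability method of [2, 15]. Here deleting a point changes the regularizer as well as the constraints, and the regularizer does not control the intercept. We handle the first difficulty with leverage scores and the second by comparing two deleted points with each other.

**Theorem 4.2 (Leave-One-Out Errors).** *Consider any finite data set in the unit ball with $U=\min J<\infty$. Let $J_{-i}$ be the objective of the data set without example $i$. Let $E$ be the set of indices $i$ for which some minimizer $f_i$ of $J_{-i}$ has $y^{(i)}f_i(x^{(i)})\le0$. Then*
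$$|E|\le32(n+1)+32\,U/\mu+80\sqrt{(n+1)U}.$$

*Proof.* Let $f$ minimize $J$. The constraints are linear, so there are finite KKT multipliers $\alpha_i\in[0,\mu]$. They satisfy
$$\alpha_i\big(1-y^{(i)}f(x^{(i)})\big)=\mu\big(1-y^{(i)}f(x^{(i)})\big)_+,$$
and $f$ minimizes
$$
L(g)=G(g)+\lambda\|W_g\|_1+\sum_i\alpha_i\big(1-y^{(i)}g(x^{(i)})\big),
$$
with $L(f)=U$. The function $g\mapsto L(g)-G(g-f)$ is convex and has the same directional derivatives at $f$ as $L$. Hence
$$
L(g)\ge U+G(g-f)\qquad\text{for all }g. \tag{5}
$$
Since $L(2f)=2U+2G(f)-\sum_i\alpha_i$, inequality (5) gives $\sum_i\alpha_i\le U+G(f)\le2U$. Thus the numbers $\beta_i=\alpha_i+\|\nabla f(x^{(i)})\|^2$ have sum at most $3U$.

Put $k=|E|$ and suppose that $k\ge32(n+1)+32U/\mu$. At most $2U/\mu\le k/16$ indices have $y^{(i)}f(x^{(i)})<1/2$. At most $k/8$ have $h_i>8(n+1)/k$, and at most $k/8$ have $\beta_i>24U/k$. Remove all of these from $E$ and keep the more frequent label $y$. This leaves a set $E'$ of size
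$$k'\ge k/3>1+4U/\mu .$$
On $E'$ we have $h_i\le1/4$.

For $i\in E'$, choose $g_i$ on the segment from $f$ to $f_i$ with $g_i(x^{(i)})=0$. By convexity,
$$
J_{-i}(g_i)\le J_{-i}(f)\le U-\|\nabla f(x^{(i)})\|^2. \tag{6}
$$
Since $\alpha_jt\le\mu t_+$ for all real $t$, we also have
$$L(g_i)\le J_{-i}(g_i)+\|\nabla g_i(x^{(i)})\|^2+\alpha_i .$$
Write $\delta_i=g_i-f$. Then (5), (6) and (2) give
$$
\begin{aligned}
G(\delta_i)&\le\alpha_i+\|\nabla g_i(x^{(i)})\|^2-\|\nabla f(x^{(i)})\|^2\\
&\le\beta_i+2\|\nabla\delta_i(x^{(i)})\|^2\le\beta_i+\tfrac12G(\delta_i).
\end{aligned}
$$
Therefore $G(\delta_i)\le48U/k$.

By (6), for each $i\in E'$ at most $2U/\mu$ indices $j\ne i$ have $y^{(j)}g_i(x^{(j)})<1/2$. Since $2k'U/\mu<k'(k'-1)/2$, some distinct $i,j\in E'$ satisfy both $yg_i(x^{(j)})\ge1/2$ and $yg_j(x^{(i)})\ge1/2$.

Put $\Delta=g_i-g_j$. Then $|\Delta(x^{(j)})-\Delta(x^{(i)})|\ge1$ and $\sqrt{G(\Delta)}\le2\sqrt{48U/k}$. Using (1), (2) and $\|x^{(j)}-x^{(i)}\|\le2$, we obtain
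$$
1\le\big(\sqrt{h_i}+\sqrt{h_j}\big)\sqrt{G(\Delta)}\le\frac{4\sqrt{384(n+1)U}}{k}.
$$
Hence $k\le80\sqrt{(n+1)U}$. ∎

Apply the theorem to $m+1$ independent examples, for which $U\le2V$. If the model trained on the first $m$ errs on the last, then $m+1\in E$. By symmetry, this inclusion has probability $\mathbb E|E|/(m+1)$. Therefore
$$
m\mathcal R\le C\big(n+V/\mu+\sqrt{nV}\big). \tag{7}
$$

### 4.2 Effects of $\ell_1$ Norm Regularization

**Theorem 4.3 (Covering Bound).** *Let $B\ge1$ and $\kappa=\min\big\{n^2,\ \min\{n,V/m\}+V/\lambda\big\}$. Then*
$$m\mathcal R\le C\big(V/\mu+\Psi(\kappa)\big).$$

*Proof.* Note that $\kappa\ge1$. Fix $2m$ examples. Let $\mathcal F$ be the set of quadratic functions $f$ with $\lambda\|W_f\|_1\le V$ and with $\|\nabla f(x^{(r)})\|^2\le V/m$ for at least one $r\le2m$. By (3), a model trained on any $m$ of the examples lies in $\mathcal F$.

We claim that there are a set $\mathcal N\subset\mathbb R^{2m}$ of size at most $e^{C\Psi(\kappa)}$ and a function space $\mathcal L$ of dimension at most $3\kappa$ with the following property. For each $f\in\mathcal F$, some $v\in\mathcal N$ and $u\in\mathcal L$ satisfy
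$$
|f(x^{(i)})-v_i-u(x^{(i)})|\le\tfrac15\qquad\text{for all }i\le2m. \tag{8}
$$

If $\kappa=n^2$, take $\mathcal N=\{0\}$ and let $\mathcal L$ be all quadratic functions. Otherwise $\lambda>0$. For the index $r$ associated with $f$, put $z=x-x^{(r)}$, so that $\|z\|\le2$ and
$$
f(x)=\tfrac12z^TW_fz+\nabla f(x^{(r)})^Tz+f(x^{(r)}).
$$
The first term is the inner product of the upper triangle of $W_f$ with the vector whose entries are $z_j^2/2$ and $z_jz_l$ for $j<l$. That vector has norm at most $\|z\|^2/\sqrt2<3$. So Lemma 2.3(b), with parameter $3\kappa$, approximates the first term within $1/10$.

If $V/m>n$, let $\mathcal L$ be the affine functions, which absorb the other two terms. If $V/m\le n$, approximate the second term within $1/10$ by Lemma 2.3(a) with parameter $4\kappa$, and let $\mathcal L$ be the constants. There are $2m\le e^{2\Psi(\kappa)}$ choices of $r$. This proves the claim.

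Let $\mathcal T$ be the family of sets
$$\big\{i:y^{(i)}\big(v_i+u(x^{(i)})\big)\le\tfrac14\big\},\qquad v\in\mathcal N,\ u\in\mathcal L .$$
Lemma 2.1 gives $\log|\mathcal T|\le C\Psi(\kappa)$. By (8), each $f\in\mathcal F$ has a set $T_f\in\mathcal T$ that contains all its errors and contains only indices with $y^{(i)}f(x^{(i)})<1/2$.

Now draw the $2m$ examples independently and group them in $m$ pairs. In each pair, let a fair coin send one example to the training half $S$ and the other to the test half $S'$. The family $\mathcal T$ does not depend on the coins. For a fixed set $T$,
$$
\mathbb E_{\text{coins}}\Big[(3/2)^{|T\cap S'|}\,2^{-|T\cap S|}\Big]\le1,
$$
because a pair with zero, one or two members in $T$ contributes the factor $1$, $1$ or $3/4$. Summing over $\mathcal T$ and applying Jensen's inequality gives
$$
\log(3/2)\,\mathbb E|T_{\hat f}\cap S'|\le\log2\;\mathbb E|T_{\hat f}\cap S|+C\Psi(\kappa).
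$$
By (3), $|T_{\hat f}\cap S|\le2V/\mu$. Also $\mathbb E|T_{\hat f}\cap S'|\ge m\,\mathbb E\operatorname{err}(\hat f)$. ∎

### 4.3 Lower Bounds

**Theorem 4.4 (Arbitrary Learners).** *Under (A1), every learner has worst-case expected error at least*
$$c_0\min\Big\{1,\frac{\min\{n,B^2\}+\min\{A,n^2\}}m\Big\}$$
*on $\mathcal P(n,A,B)$.*

*Proof.* Let $d=\min\{n,\lfloor B^2\rfloor\}\ge3$. Any labels $y_1,\dots,y_d$ of the coordinate vectors $e_1,\dots,e_d$ are realized by $f^*=\sum_jy_jx_j$, whose gradient has norm at most $B$. Lemma 2.2 gives the first term.

Now let $A\ge16$, $q=\lfloor n/2\rfloor$ and $\Delta=\min\{q,\lfloor B^2/4\rfloor\}$. Take a bipartite graph on $q+q$ coordinates with degrees at most $\Delta$ and with
$$d=\min\{\lfloor A/2\rfloor,q\Delta\}\ge c_0\min\{A,n^2\}$$
edges. The inequality uses $A\le nB^2$.

To the edge $(j,l)$ attach the point $(e_j+e_l)/\sqrt2$. Any labels $y_{jl}$ are realized by $f^*=2\sum y_{jl}x_jx_l$. Its Hessian has $\ell_1$ norm $2d\le A$, and its squared gradient at these points is at most $4\Delta\le B^2$. If $d\ge2$, Lemma 2.2 gives the second term. Otherwise the first term dominates. ∎

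The remaining bounds are specific to the models and share one device. The negative class has mass $k/m$, so that $\mathbb EN_-=k$. This mass is spread uniformly over finitely many *cells*. A negative point is determined by its cell and by uniformly random attributes, which include two signs $\sigma,\sigma'$. We use two modes.

- In the *redrawn* mode, the attributes are drawn afresh for each example.
- In the *frozen* mode, they are drawn once for each cell, which produces a random distribution. Given the training set, the attributes of a cell with no training point are still uniform. A lower bound on the average error then holds for at least one of the distributions.

In both constructions a negative point is described by the two signs and a pair of indices $(j,l)$. Call the pair *exposed* if the mean of $\hat f$ over the four sign choices is positive and, in the frozen mode, its cell contains no training point. At an exposed pair, at least one sign choice is misclassified. For a uniform pair independent of the training set, it follows that
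$$
m\mathcal R\ge\tfrac k4\,\Pr\big((j,l)\text{ is exposed}\big). \tag{9}
$$
Below, $\theta>0$ is a sufficiently small absolute constant.

**Theorem 4.5 (Linearly Separable Data).** *Let $n\ge3$ and $B\ge8$. Already on $\mathcal P(n,0,B)$,*
$$
\text{(a) }\ m\mathcal R\ge c_0\min\Big\{m,\frac{mB^2}\lambda,B\sqrt{nm},n^2\Big\},\qquad
\text{(b) }\ m\mathcal R\ge c_0\min\Big\{m,\frac{mB^2}\mu\Big\}.
$$
*Bound (a) remains true if $\mu$ is an arbitrary function of the training set.*

*Proof.* Let $k$ be $\theta$ times the relevant minimum, rounded down. If $k<10$, Theorem 4.4 suffices, so assume $k\ge10$. For (a), use the frozen mode and $p=\min\{k,\lfloor(n-1)/2\rfloor\}$. For (b), use the redrawn mode and $p=1$.

Write points as $(t,u)\in\mathbb R\times\mathbb R^{2p}$, with any other coordinates zero, and put $\tau=2/B$. The distribution has three parts.

- The negative points are $\big(-\tau,\frac12(\sigma e_j+\sigma'e_l)\big)$ with $j\le p<l\le2p$. The cells are the pairs $(j,l)$.
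- The $4p$ *axis points* $(\tau,\pm e_j/\sqrt2)$ with $j\le2p$ are positive. They share the mass $1000k/m$ equally.
- The origin is positive and has the remaining mass.

The function $f^*=1+Bt$ shows that the distribution lies in $\mathcal P(n,0,B)$.

Fix $(j,l)$. In the variable $u$, the four axis points with index $j$ or $l$ have mean zero and second moment matrix $\frac14(e_je_j^T+e_le_l^T)$. The same is true of the four sign choices in the cell. So for every quadratic function,
$$
\text{mean over the four axis points}-\text{mean over the four sign choices}=2\tau b_t, \tag{10}
$$
where $b_t$ is the coefficient of $t$. We show that for $\hat f$ the first mean is usually at least $1/2$ and the right side is usually less than $1/2$.

*The axis points.* The number of training copies of an axis point is binomial with mean $\nu=250k/p\ge250$. By Chebyshev's inequality, it is below $\nu/2$ with probability at most $4/\nu\le0.016$. By (4), at most $8N_-/\nu$ axis points have at least $\nu/2$ copies and $\hat f<1/2$. In expectation this is a fraction $0.008$ of all axis points. So with probability at least $0.9$, all four axis points of a uniform pair have $\hat f\ge1/2$.

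*The optimal value.* We claim that $\mathbb EJ(\hat f)\le C\theta mB^2$. In case (b) this follows from (4). In case (a), compare $\hat f$ with
$$
g=1-8\sum\sigma_{jl}\sigma'_{jl}\,u_ju_l,
$$
where the sum is over the cells that contain a training point. This function equals $1$ at all positive points and $-1$ at all negative training points. It satisfies $\|W_g\|_1\le8N_-$, and its gradient vanishes at the origin.

Let $d_j$ be the number of occupied cells that involve the index $j$. The squared gradient of $g$ is $32d_j$ at an axis point with index $j$, and $16(d_j+d_l)$ in the cell $(j,l)$. Given any one training example, $\mathbb Ed_j\le1+k/p$. Since $k/p\le1+4k/n$,
$$
\mathbb EJ(g)\le32\cdot1001\,k\,(1+k/p)+8\lambda k\le C(k+k^2/n+\lambda k)\le C\theta mB^2 .
$$

*The slope.* By Markov's inequality, with probability at least $0.8$ at least $m/2$ training examples are at the origin and $J(\hat f)<mB^2/128$. The gradient of $\hat f$ at the origin is $b$. So on this event $\|b\|<B/8$, and $2\tau|b_t|<1/2$.

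In case (a), the cell of a uniform pair is occupied with probability at most $k/p^2\le0.1$. This holds when $p=k$ because $k\ge10$, and otherwise because $p\ge n/4$ and $k\le\theta n^2$.

By (10), a uniform pair is therefore exposed with probability at least $0.6$. Now (9) proves both bounds. The proof of (a) used only the second inequality in (4) and the comparison with $g$, and these hold simultaneously for all $\mu$. ∎

**Theorem 4.6 (Quadratically Separable Data).** *Under (A1),*
$$
\text{(a) }\ m\mathcal R\ge c_0\min\Big\{m,n,\frac{\lambda A}m\Big\},\qquad
\text{(b) }\ m\mathcal R\ge c_0\min\Big\{m,\frac{\lambda A}\mu\Big\}.
$$

*Proof.* Let $k$ be $\theta$ times the relevant minimum. We may assume $k>0$, so that $\lambda>0$ and $A\ge16$. Put $q=\lfloor n/2\rfloor$ and choose $a$ and $\eta$ as follows.

- If $A\le16q$, let $a=\lfloor A/16\rfloor$ and $\eta=1/2$.
- If $A>16q$, let $a=q$ and $\eta^2=\max\{4q/A,16/B^2\}$.

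In both cases,
$$
1\le a\le q,\qquad 4/B\le\eta\le1/2,\qquad A/12\le4a/\eta^2\le A .
$$
When $A>16q$, we have $A\ge n$ and bound (a) follows from Theorem 4.4. So for (a) we may assume $\eta=1/2$. Use the frozen mode for (a) and the redrawn mode for (b).

Write points as $(u,v)\in\mathbb R^a\times\mathbb R^q$. The origin is the only positive point. The negative points are $(\sigma\eta e_j,\sigma'\eta e_l)$ with $j\le a$ and $l\le q$. The cell is $l$, and the attributes are $(j,\sigma,\sigma')$. The function $f^*=1-2\|u\|^2/\eta^2$ shows that the distribution lies in $\mathcal P(n,A,B)$.

We have $\mathbb EJ(\hat f)\le16\theta\lambda A$. In case (b) this follows from (4). In case (a), compare $\hat f$ with $g=1-4\sum\sigma'_lv_l$, summed over the occupied cells. This affine function has zero slack, and $J(g)\le16mN_-$. In both cases, $\mathbb E\|W_{\hat f}\|_1\le16\theta A$.

The mean of $\hat f$ over the four sign choices is
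$$c+\tfrac{\eta^2}2\big(W^u_{jj}+W^v_{ll}\big),$$
where $W^u$ and $W^v$ are the diagonal blocks of its Hessian. For a uniform pair, the expected absolute value of the second term is at most
$$\frac{\eta^2}{2a}\,\mathbb E\|W_{\hat f}\|_1\le384\,\theta .$$
So this term is less than $1/2$ in absolute value with probability at least $0.9$.

Also $N_-\le m/10$ with probability at least $0.9$, and then (4) gives $c\ge7/9$. In case (a), the cell is occupied with probability at most $k/q\le0.1$. Hence the pair is exposed with probability at least $0.7$, and (9) applies. ∎

### 4.4 Proof of Theorem 4.1

For (i), we may assume $K<m$. Suppose first that $\sqrt{nV}\le\min\{V/\lambda,n^2\}$. Then $\sqrt{nV}\le K<m\le V$, which implies $n\le\sqrt{nV}$. So (7) gives $m\mathcal R\le CK$. In the remaining case, the number $\kappa$ of Theorem 4.3 is at most $K$, and that theorem gives $m\mathcal R\le C\Psi(K)$. This proves (i).

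For (ii), it suffices to bound each of the three terms of $K$, capped at $m$, by $Cm\mathcal R$.

- The term $V/\mu=mB^2/\mu+\lambda A/\mu$ is handled by Theorems 4.5(b) and 4.6(b).
- The term $\min\{n,V/m\}\le\min\{n,B^2\}+\min\{n,\lambda A/m\}$ is handled by Theorems 4.4 and 4.6(a).
- If $\lambda A\le mB^2$, the last term is at most $2\min\{mB^2/\lambda,B\sqrt{nm},n^2\}$, and Theorem 4.5(a) applies. Otherwise it is at most $\min\{2A,n^2\}$, and Theorem 4.4 applies. ∎

## 5 Selection of the Penalty Parameters

We first consider the models without the $\ell_1$ term.

**Corollary 5.1.** *Let $\lambda=0$, $n\ge3$, $B\ge8$ and $nB^2\le m\le n^3/B^2$. The hard margin QSSVM satisfies*
$$c_0B\sqrt{n/m}\le\mathcal R\le CB\sqrt{n/m}.$$
*The lower bound holds on linearly separable data, and it also holds for the SQSSVM with $\mu$ chosen from the training set in any way.*

*Proof.* Use (7) with $V=mB^2$, and Theorem 4.5(a). ∎

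At $m\approx n^3/B^2$, this error exceeds that of the linear SVM on the same class by a factor of order at least $n^2/B^2$. One fixed choice of the penalties removes the dependence on $n$.

**Corollary 5.2.** *Let $\lambda=m$, $\mu\ge m$ and $B\ge1$. In every dimension,*
$$\mathcal R\le C\,\frac{A+B^2}m\,\log\Big(e+\frac m{A+B^2}\Big).$$
*If (A1) holds and $n\ge B^2$, every learner has worst-case expected error at least $c_0\min\{1,(A+B^2)/m\}$.*

*Proof.* Here $K\le3V/m=3(A+B^2)$. Apply Theorems 4.1(i) and 4.4. ∎

**Corollary 5.3.** *If $n\ge m$ and $B\ge1$, then*
$$
\varepsilon=\min\Big\{1,\ \Big(B^2+\frac{\lambda A}m\Big)\Big(\frac1m+\frac1\lambda+\frac1\mu\Big)\Big\}. \tag{11}
$$
*Consequently, for fixed $A\ge16$ and $B\ge8$, penalties $\lambda_m,\mu_m$ give $\sup_n\mathcal R\to0$ as $m\to\infty$ if and only if*
$$
\lambda_m\to\infty,\qquad\mu_m\to\infty,\qquad\lambda_m=o(m^2),\qquad\lambda_m=o(m\mu_m).
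$$

*Proof.* For $n\ge m$, each of $n$, $\sqrt{nV}$ and $n^2$ is at least $m$, which gives (11). For smaller $n$, the right side of (11) is an upper bound on $\varepsilon$. Expand the product and apply Theorem 4.1. ∎

*Remark.* Before the cap at one, the ratio of (11) to $(A+B^2)/m$ equals $1+m/\lambda+m/\mu$ when $A=0$. It is at least $\lambda/(2m)$ when $A=B^2$. So $\varepsilon$ has the minimax order on all these classes at once only if $\lambda$ has order $m$ and $\mu$ has order at least $m$. In particular, a penalty $\lambda\gg m$, which pushes the model toward the linear SVM, has a statistical price when the true surface is curved.

Finally, we express the guarantee in geometric terms.

**Corollary 5.4.** *Let $0<\gamma\le1$. Suppose that a quadratic function $g$ has at most $s$ nonzero Hessian entries on or above the diagonal. Suppose also that, almost surely, $yg>0$ on the closed ball of radius $\gamma$ around $x$. Then $P\in\mathcal P(n,4s/\gamma^2,12/\gamma^2)$. Hence $\lambda=\mu=m$ gives expected error at most $C\Psi(s\gamma^{-2}+\gamma^{-4})/m$, whatever the number of features.*

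The proof is in Appendix B.

## 6 Conclusion

The $\ell_1$ term does more than restore the linear SVM as a limiting case. Without it, the model can memorize rare points at little cost, and its error has a square-root rate that depends on the dimension. With $\lambda=\mu=m$, the error has a nearly optimal rate that does not. The table summarizes the results under (A1). All entries are capped at one, and a star marks those whose upper bound carries the logarithmic factor.

| Model | Range | Worst-case error |
|---|---|---|
| QSSVM, or SQSSVM with the best $\mu$ | $m\le n^3/B^2$ | $B\sqrt{n/m}$ |
| QSSVM, or SQSSVM with the best $\mu$ | $m\ge n^3/B^2$ | $n^2/m$ ⋆ |
| L1-SQSSVM, any $\lambda$ and $\mu$ | $n\ge m$ | $(B^2+\frac{\lambda A}{m})(\frac1m+\frac1\lambda+\frac1\mu)$ ⋆ |
| L1-SQSSVM, $\lambda=\mu=m$ | $n\ge B^2$ | $(A+B^2)/m$ ⋆ |
| Best possible learner | $n\ge B^2$ | $(A+B^2)/m$ ⋆ |

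We have not determined whether the logarithm is necessary in the starred entries. Matching lower bounds for $A>nB^2$ and rates under label noise are also left open.

## Appendix A. Proof of Lemma 2.3

(a) Start from $w'=0$. While some $i$ has $|(w-w')^T\phi^{(i)}|>1/10$, add $\pm\phi^{(i)}/10$ to $w'$, with the sign of that inner product. Each step decreases $\|w-w'\|^2$ by at least $1/100$. So the process stops after at most $T=\lfloor100\kappa\rfloor$ steps.

The final $w'$ is determined by a multiset of at most $T$ signed indices. The number of these is $\binom{4m+T}{T}\le e^{C\Psi(\kappa)}$.

(b) Put $\rho_l=\sum_i(\phi^{(i)}_l)^2$ and discard the coordinates with $\rho_l=0$. Let $\tau_l=\max\{1,1/\rho_l\}$. Then $\sum_l1/\tau_l\le\sum_l\rho_l\le2m$. We round $w$ to a vector $\bar w$ with $\bar w_l\in\tau_l\mathbb Z$.

- If $\rho_l\ge1$, round $w_l$ toward zero and put $r_l=w_l-\bar w_l$. Then $|\bar w_l|+r_l^2\le|w_l|$.
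- If $\rho_l<1$, round $w_l$ to an adjacent multiple of $\tau_l$ at random, independently and without bias, and put $r_l=0$. Then $\mathbb E|\bar w_l|=|w_l|$ and $\operatorname{Var}\bar w_l\le\tau_l|w_l|$.

Define $\zeta\in\mathbb R^{2m}$ by $\zeta_i=\sum_{l:\rho_l<1}(w_l-\bar w_l)\phi^{(i)}_l$. By independence,
$$\mathbb E\|\zeta\|^2=\sum_{l:\rho_l<1}\rho_l\operatorname{Var}\bar w_l\le\sum_{l:\rho_l<1}|w_l| .$$
So some outcome has $\|\bar w\|_1+\|r\|^2+\|\zeta\|^2\le2\kappa$. For this outcome,
$$
w^T\phi^{(i)}=\bar w^T\phi^{(i)}+\big\langle\sqrt2\,(r,\zeta),\ (\phi^{(i)},e_i)/\sqrt2\big\rangle .
$$
Part (a), with parameter $4\kappa$, provides a net for the last term.

It remains to count the vectors $\bar w$. Let $\beta=\log(e+m/\kappa)\ge1$. Since $\tau_l\ge1$, we have $e^{-\beta\tau_l}\le e^{-\beta}/\tau_l$. So the number of vectors $\bar w$ with $\|\bar w\|_1\le2\kappa$ is at most
$$
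e^{2\beta\kappa}\prod_l\sum_{j\in\mathbb Z}e^{-\beta\tau_l|j|}\le e^{2\beta\kappa}\prod_l\Big(1+\frac{4e^{-\beta}}{\tau_l}\Big)\le\exp\big(2\beta\kappa+8me^{-\beta}\big)\le e^{10\Psi(\kappa)} .\qquad∎
$$

## Appendix B. Proof of Corollary 5.4

The case of constant $g$ is trivial. Otherwise let $L$ be the operator norm of $W_g$, and let $b=\nabla g(0)$.

Suppose that $\|b\|\ge2L$. On the unit ball, $\|b\|/2\le\|\nabla g\|\le3\|b\|/2$. Moving from $x$ a distance $\gamma$ along $-y\nabla g(x)$ shows that
$$yg(x)\ge\gamma\|b\|/2-\gamma^2L/2\ge\gamma\|b\|/4 .$$
Take $f^*=4g/(\gamma\|b\|)$.

Suppose that $\|b\|<2L$, so that $\|\nabla g\|\le3L$ on the unit ball. After negating $g$ and the labels if necessary, $W_g$ has a unit eigenvector $v$ with eigenvalue $L$. At a negative point,
$$0>\tfrac12\big(g(x+\gamma v)+g(x-\gamma v)\big)=g(x)+\gamma^2L/2 .$$
Take $f^*=1+4g/(\gamma^2L)$.

In both cases $yf^*(x)\ge1$, the gradient of $f^*$ is at most $12/\gamma^2$ on the unit ball, and its Hessian has operator norm at most $4/\gamma^2$. Each entry is bounded by the operator norm, so $\|W_{f^*}\|_1\le4s/\gamma^2$. Now apply Corollary 5.2. ∎
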